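\documentclass[11pt,a4paper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Hn}{\mathbb{H}^n}
\newcommand{\Ba}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill $\Box$\vskip 0.2cm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Continuous Static Stabilization: Generic Systems in Dimension at Least Five and Linear Systems on Generalized Heisenberg Groups}
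\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a generic control-affine system in dimension at least five, we prove that an equilibrium can be stabilized by a continuous time-invariant state feedback if and only if it is locally asymptotically controllable with small controls.

The genericity conditions are explicit. The main ones are the Lie rank condition, the absence of uncontrollable modes on the imaginary axis, and the linear controllability of some nearby equilibria. Unstable uncontrollable modes are allowed, and no triangular or homogeneous structure is required.

As an application, we characterize stabilizability for linear systems on the Heisenberg groups $\Hn$, $n\geq 2$, under the rank condition, when the derivation is invertible and one bracket does not vanish.
\end{abstract}

\section{Introduction}

The subject of this paper is the stabilization of control-affine systems
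$$
(\Sigma)\qquad \dot x=f(x,u)=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad x\in\R^N,
$$
by continuous feedbacks $u=k(x)$ that depend on the state alone.

The question comes from linear systems on Heisenberg groups, whose controllability was studied by Dath and Jouan \cite{DJ1,DJ2}. With zero drift, this family contains Brockett's integrator, which is controllable and admits no continuous stabilizing feedback \cite{Br}. But it also contains controllable systems whose drift expands the center of the group, and whose linearization cannot control the center. No $C^1$ feedback stabilizes them, yet Brockett's topological obstruction is absent. Such an unstable uncontrollable mode is not an accident of the group structure: it occurs at isolated equilibria of generic systems.

Much is known about necessary conditions for continuous static stabilization. They go back to Brockett \cite{Br} and Coron \cite{Co90}, and have been refined since \cite{KK,CJ}. All these topological conditions hold when $f$ is a submersion. Much less is known about sufficient ones. Stabilizability is equivalent to the existence of a smooth control Lyapunov function with the small control property \cite{Ar}, and has another reformulation in \cite{CMJ}, but these results do not derive it from controllability. In the presence of an unstable uncontrollable mode, the results that we know concern the plane \cite{Ka89,DMK}, or systems with a homogeneous or triangular structure \cite{Ka90,CP,QL}. General theorems have been obtained by allowing the feedback to depend on time \cite{Co95} or to be discontinuous \cite{CLSS}.

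We prove the following (Theorem \ref{generic}): \textit{for a generic system $(\Sigma)$ with $N\geq5$ and $m<N$, every equilibrium that is locally asymptotically controllable with small controls can be stabilized by a continuous static feedback.} The converse is obvious. This is a consequence of Theorem \ref{main}, which proves the same equivalence under four explicit conditions on the Taylor series of $f$. For linear systems on $\Hn$, $n\geq2$, with invertible derivation $D$ and control fields $B_j$, it follows that controllability implies stabilizability provided that some bracket $[B_i,D^{-1}B_j]$ is nonzero (Theorem \ref{heis}). For one input the stabilizing feedback usually cannot be homogeneous, even when the system is.

The feedback is the limit of a sequence of smooth ones. Each of them stabilizes a linearly controllable equilibrium close to the origin, in a small trapping domain that contains the origin. We alternately move this equilibrium towards the origin and shrink the domain. To shrink it, we insert a surface of short trajectories into the closed-loop flow, and show that in dimension at least five a generic surface creates no recurrence. Two ideas have earlier sources. The stabilization of nearby controllable equilibria appears in Coron's phantom tracking method \cite{Co07} and in the practical stabilization of Hamzi and Krener \cite{HK}. General position of trajectories is used in \cite{Co95} to build time-varying feedbacks.

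\vskip 0.2cm

Section \ref{basic} contains the definitions and two standard lemmas. In Section \ref{statement} we state the main theorem and reduce it to two propositions, which are proved in Sections \ref{moving} and \ref{shrinking}. Generic systems and Heisenberg groups are treated in Section \ref{applications}.

\section{Basic definitions and known results}\label{basic}

The vector fields $f_j$ are smooth ($C^\infty$) near $0\in\R^N$, and $f_0(0)=0$. We write $B(x)$ for the matrix with columns $f_1(x),\dots,f_m(x)$, and $A(x,u)=\partial_xf(x,u)$. The linearization at the origin is $(A,B)=(A(0,0),B(0))$. For a feedback $k$ we set $F_k(x)=f(x,k(x))$. The derivative of a function $h$ along a vector field $Y$ is denoted by $Yh$, and $\Ba_\eps$ is the open ball of radius $\eps$ centered at $0$.

\subsection{Stabilizability}

A trajectory, with a measurable control $u$, is called \textit{$\eps$-small} if $|x(t)|<\eps$ and $|u(t)|<\eps$ for all $t$.

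\begin{definition}
System $(\Sigma)$ is \textbf{locally asymptotically controllable} if, for every $\eps>0$, every point close enough to $0$ is the initial point of an $\eps$-small trajectory that converges to $0$.

It is \textbf{stabilizable} if there is a continuous feedback $k$, with $k(0)=0$, such that $0$ is locally asymptotically stable for $\dot x=F_k(x)$.
\end{definition}

A stabilizable system is locally asymptotically controllable. If $k$ is a stabilizing feedback, then $F_k$ has index $(-1)^N$ at $0$ (see \cite{Co90,Co07}). If moreover $k$ is $C^1$, then $(A,B)$ has no uncontrollable eigenvalue with positive real part \cite{Br}.

\subsection{The rank condition and regular controls}

Let $\mathcal Y$ be the smallest set of vector fields that contains $f_1,\dots,f_m$ and is stable under $Y\mapsto[f_j,Y]$ for $0\leq j\leq m$. Since $f_0(0)=0$, the Lie algebra rank condition at $0$ means that $\mathcal Y$ spans $\R^N$ at $0$, hence near $0$. The span of $\mathcal Y$ at each point is unchanged when $f_0$ is replaced by $F_k$ for a smooth feedback $k$.

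It is known that generic controls give trajectories with controllable linearization \cite{So92,Co94}. We include a proof of the version that we need.

\begin{lemma}\label{regular}
Assume that $\mathcal Y$ spans $\R^N$ at every point of an open set, and let $q=2N+2$. There is a subset $\mathcal B$ of the space $\R^{m(q+1)}$ of $q$-jets of controls with the following properties.
\begin{enumerate}
\item It is a countable union of smooth images of manifolds of dimension $m(q+1)-3$.
\item If the $q$-jet of a smooth control is never in $\mathcal B$ on an interval, then the linearization along any corresponding trajectory in the open set is controllable on this interval.
\end{enumerate}
\end{lemma}

\demo
If the linearization is not controllable, there is a nonzero solution $\xi(t)$ of the adjoint equation that annihilates $f_1,\dots,f_m$ along the trajectory. The functions $h_Y(t)=\langle\xi(t),Y(x(t))\rangle$ satisfy
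$$
\dot h_Y=h_{[f_0,Y]}+\sum_{j=1}^m u_jh_{[f_j,Y]}.
$$
They do not all vanish for $Y\in\mathcal Y$. By considering a shortest bracket whose function is not identically zero, we find $Y\in\mathcal Y$ and $i\geq1$ with $h_Y\equiv0$ and $h_{[f_i,Y]}\not\equiv0$. On a subinterval, the displayed equation expresses $u_i$ as a smooth function of $(x,\xi)$ and of the other $u_j$. Differentiating $q$ times, we express the $q$-jet of $u_i$ as a smooth function of $(x,\xi)$ and of the $q$-jets of the other $u_j$. This function depends only on $(Y,i)$, and it has $2N+(m-1)(q+1)=m(q+1)-3$ arguments. The jets obtained in this way form the set $\mathcal B$.
\fin

\subsection{Trapping domains}

A \textit{trapping domain} of a vector field is a compact domain with smooth boundary, on the boundary of which the field points strictly inward.

\begin{lemma}\label{trap}
Let $p$ be an asymptotically stable equilibrium of a smooth vector field $F$. Let $S$ be a compact forward invariant neighbourhood of $p$, contained in its basin of attraction. Then every neighbourhood of $S$ contains a trapping domain whose interior contains $S$.
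\end{lemma}

\demo
Let $\Nc$ be a compact neighbourhood of $S$ in the basin, and $\phi_t$ the flow. Choose a smooth $\beta\geq0$ that vanishes on $S$ and is positive on $\partial\Nc$. The function $V(x)=\int_0^\infty e^t\beta(\phi_t(x))\,dt$ is smooth on the basin, zero on $S$ and positive on $\partial\Nc$, and $FV=-V-\beta$. Take $\{x\in\Nc;\ V(x)\leq c\}$ with $c>0$ small.
\fin

\section{A necessary and sufficient stabilizability condition}\label{statement}

\subsection{Statement}

Let $\Ec=\{(x,u);\ f(x,u)=0\}$ be the set of equilibria. For a pair $(A,B)$, let $\Kc(A,B)$ be the sum of the squares of the $N\times N$ minors of its Kalman matrix. We consider the following conditions.

\begin{enumerate}
\item[(H0)] $\rank B=m$ and $\rank(B,AB)\geq2$.
\item[(H1)] The Lie algebra rank condition holds at $0$.
\item[(H2)] The pair $(A,B)$ has no uncontrollable eigenvalue on the imaginary axis.
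\item[(H3)] The function $\Kc(A(x,u),B(x))$ on $\Ec$ does not vanish to infinite order at $(0,0)$.
\end{enumerate}

By (H2) the map $f$ is a submersion at $(0,0)$, so that $\Ec$ is a manifold of dimension $m$ near this point. For an analytic system, (H3) only means that there are equilibria with controllable linearization arbitrarily close to $(0,0)$.

\begin{theorem}\label{main}
Assume that $N\geq5$ and that (H0)--(H3) hold. Then $(\Sigma)$ is stabilizable if and only if it is locally asymptotically controllable. The feedback can be chosen smooth outside the origin.
\end{theorem}

The number of unstable uncontrollable modes is not restricted. Until the end of Section \ref{shrinking} we assume that $N\geq5$, that (H0)--(H3) hold, and that $(\Sigma)$ is locally asymptotically controllable.

\subsection{A normal form along a curve of equilibria}

The hypotheses and the conclusion are invariant under changes of coordinates, and under transformations $u=\alpha(x)+Gv$ with $\alpha$ smooth, $\alpha(0)=0$ and $G$ invertible. Let $e_1$ be the first basis vector of $\R^N$, and set $p_r=re_1$.

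\begin{lemma}\label{normal}
After such transformations, there is $s_0>0$ such that $f_0(p_r)=0$ and $b_r=f_1(p_r)$ is not collinear with $e_1$ for $0\leq r\leq s_0$, and such that, with $A_r=Df_0(p_r)$, the single-input pair $(A_r,b_r)$ is controllable for $0<r\leq s_0$.
\end{lemma}

\demo
By (H3), there is an immersed curve in $\Ec$ through $(0,0)$ along which $\Kc$ has finite order. Its projection to $\R^N$ is immersed because $B$ is injective. We straighten this projection and subtract the equilibrium control. Then $f_0(p_r)=0$, hence $A_re_1=0$.

Let $\delta(A',B';K,g)$ be the Kalman determinant of $(A'+B'K,B'g)$. We view it as a polynomial in $(K,g)$, where $Ke_1=0$ and $g\in\R^m$. If $(A',B')$ is controllable and $A'e_1=0$, this polynomial is not zero. Indeed, pole placement on $\R^N/\R e_1$ gives a $K$ such that $A'+B'K$ has $N$ distinct real eigenvalues. Each of its left eigenvectors $\lambda$ satisfies $\lambda B'\neq0$, and it suffices to choose $g$ with $\lambda B'g\neq0$ for all of them.

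By \L ojasiewicz's inequality \cite{BCR}, on bounded sets of pairs with $A'e_1=0$, the sum of the squares of the coefficients of $\delta$ is at least a positive constant times a power of $\Kc(A',B')$. So, for $(K,g)$ outside a proper algebraic set, $r\mapsto\delta(A_r,B(p_r);K,g)$ has finite order at $0$. By (H0) we can also require that $Bg$ is not collinear with $e_1$. This is clear if $m\geq2$, and if $m=1$ collinearity would give $A_0B=0$. It remains to take $\alpha(x)=Kx$, and $G$ with first column $g$.
\fin

We write $P[a,a']=\{p_r;\ a\leq r\leq a'\}$ and $P=P[0,s_0]$, and we denote by $\ee$ the first basis vector of the control space $\R^m$. We fix $\eps_0>0$ such that, near the closure of $\Ba_{\eps_0}$, the matrix $B(x)$ is injective, $\mathcal Y$ spans $\R^N$, and $f$ is a submersion at its zeros.

\begin{lemma}\label{tube}
After replacing $f_1$ by $-f_1$ if necessary, there are smooth functions $L,\rho,\ell$ on a tubular neighbourhood $\Tc$ of $\{p_r;\ 0<r<s_0\}$ such that $L(p_r)=r$, $\ell(p_r)=0$, and
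$$
f_1L>0,\qquad F_{\ell\ee}L=0,\qquad F_{\ell\ee}\,\rho\leq-\rho .
$$
The level set $L=r$ is a neighbourhood of $p_r$ in an affine hyperplane, and on it $\rho$ is a positive definite quadratic form in $x-p_r$.
\end{lemma}

\demo
For $r>0$, let $K_r$ be the row for which $A_r+b_rK_r$ has characteristic polynomial $X(X+1)^{N-1}$. It is smooth in $r$. Let $\lambda_r$ span the left kernel of this matrix. By controllability $\lambda_rb_r\neq0$, so that $K_r=-\lambda_rA_r/\lambda_rb_r$ and $K_re_1=0$. Thus $e_1$ spans the kernel, and we can normalize $\lambda_re_1=1$. We choose the sign of $f_1$ so that $\lambda_rb_r>0$.

Write $x=p_r+\xi$ with $\xi\in\ker\lambda_r$, and set $L(x)=r$ and $\ell=-f_0L/f_1L$. Then $F_{\ell\ee}L=0$ and $d\ell(p_r)=K_r$. On the level set $L=r$, the linearization of $F_{\ell\ee}$ at $p_r$ has the single eigenvalue $-1$. The Lyapunov equation gives a positive definite form $\rho(\xi)$, smooth in $r$, with $F_{\ell\ee}\rho=-\rho-|\xi|^2+O(|\xi|^3)$. We shrink $\Tc$ accordingly.
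\fin

For $0<s<s_0$ we set $U_s=(L-s)^2+\rho$. We will use the following computation. For $k=(\ell+\eta(s-L))\ee$ we have, on a given compact subset of $\Tc$,
\begin{equation}\label{sink}
F_kU_s\leq-2\eta(L-s)^2f_1L-\rho+C\eta|L-s|\sqrt\rho .
\end{equation}
If $\eta>0$ is small enough, the right-hand side is negative except at $p_s$.

\subsection{Reduction to two propositions}

A smooth feedback $k$ is \textit{adapted to $s$} if $k(p_r)$ is a positive multiple of $\ee$ for $0\leq r<s$, and $F_kU_s<0$ on a punctured neighbourhood of $p_s$. Then $p_s$ is an asymptotically stable equilibrium of $F_k$, and $k(p_s)=0$. A \textit{core} of $k$ is a compact ball $\Oc=\{U_s\leq c\}\subset\Tc$ such that $F_kU_s<0$ on $\Oc\setminus\{p_s\}$.

\begin{definition}
A triple $(s,k,\Omega)$ is a \textbf{weak stage} of size $\eps$ if:
\begin{enumerate}
\item[(S1)] $\Omega$ is a trapping domain of $F_k$, $P[0,s]\subset\inte\Omega$, $\Omega\subset\Ba_\eps$, and $|k|<\eps$ on $\Omega$;
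\item[(S2)] $k$ is adapted to $s$, and every orbit of $F_k$ in $\Omega$ converges to $p_s$.
\end{enumerate}
It is a \textbf{stage} if moreover:
\begin{enumerate}
\item[(S3)] there is a core $\Oc\subset\inte\Omega$ such that no orbit starting on $P[0,s]$ meets $P\setminus\inte\Oc$ at a positive time.
\end{enumerate}
\end{definition}

\begin{proposition}\label{slide}
Let $(s,k,\Omega)$ be a stage of size $\eps$, and let $0<s'<s$. There is a feedback $k'$, equal to $k$ near $\partial\Omega$, such that $(s',k',\Omega)$ is a weak stage of size $\eps$.
\end{proposition}

\begin{proposition}\label{shrink}
Let $0<\eps\leq\eps_0$. For all small enough $s>0$ the following holds.
\begin{enumerate}
\item[(i)] There is a stage of size $\eps$ with parameter $s$.
\item[(ii)] Let $(s,k,\Omega)$ be a weak stage of size $\eps_*$, with $\overline{\Ba}_\eps\subset\inte\Omega$. There are a feedback $k'$, equal to $k$ near $\partial\Omega$, and a domain $\Omega'$, such that $(s,k',\Omega)$ is a weak stage of size $\eps_*$ and $(s,k',\Omega')$ is a stage of size $\eps$.
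\end{enumerate}
\end{proposition}

\noindent\textit{Proof of Theorem \ref{main}.}
Start with a stage $(s_1,k_1,\Omega_1)$ of size $\eps_1=\eps_0$. Given a stage $(s_j,k_j,\Omega_j)$ of size $\eps_j$, choose $\eps_{j+1}<\eps_j/2$ with $\overline{\Ba}_{\eps_{j+1}}\subset\inte\Omega_j$. Then choose $s_{j+1}<s_j$ small enough for Proposition \ref{shrink} with $\eps=\eps_{j+1}$. Propositions \ref{slide} and \ref{shrink}(ii) give a stage $(s_{j+1},k_{j+1},\Omega_{j+1})$ of size $\eps_{j+1}$. The feedback $k_{j+1}$ is defined on $\Omega_j$, is bounded there by $\eps_j$, and equals $k_j$ near $\partial\Omega_j$. All its orbits in $\Omega_j$ enter $\Omega_{j+1}$.

Set $k=k_{j+1}$ on $\Omega_j\setminus\Omega_{j+1}$, and $k(0)=0$. This feedback is smooth outside $0$ and continuous at $0$. The $\Omega_j$ form a basis of neighbourhoods of $0$, no solution of $\dot x=F_k(x)$ leaves any of them, and every solution in $\Omega_j$ enters $\Omega_{j+1}$. Hence $0$ is asymptotically stable.
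\fin

\section{Moving the attracting equilibrium}\label{moving}

We prove Proposition \ref{slide}. Write $F=F_k$, and let $\Oc$ be the core given by (S3). Choose $0<a<s'$ and $a'>s$ with $P[s,a']\subset\inte\Oc$, and set $J=P[a,a']$. Since $k$ is adapted, $FL>0$ at $p_r$ for $a\leq r<s$. Since $FU_s<0$ at $p_{a'}$, we have $FL<0$ there.

\vskip 0.2cm
\noindent\textbf{First step: the whole arc $J$ becomes the attractor.}
Let $\Nc\subset\Tc$ be a compact neighbourhood of $J^*=J\setminus\inte\Oc$ on which $FL>0$. If $\Nc'$ is a thin enough compact neighbourhood of $J$, then every orbit segment of $F$ in $\Omega\setminus\inte\Oc$ with both ends in $\Nc'$ stays in $\Nc$. Indeed, the orbit segments in $\Omega\setminus\inte\Oc$ have bounded duration. A sequence of counterexamples would therefore have a limit of positive duration that joins $J^*$ to $J^*$, contrary to (S3). We also require that $\Nc'\subset\Tc\cap\inte\Omega$, and that $|\ell|<\eps$ on $\Nc'$.

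Let $\chi$ be a smooth function with values in $[0,1]$, whose zero set is $J$ and which equals $1$ outside $\Nc'$. Set
$$
k_0=\chi k+(1-\chi)\ell\ee .
$$
We claim that every orbit of $F_{k_0}$ in $\Omega$ converges to $J$. The points of $J$ are equilibria, and on $\Oc\setminus J$ we have $F_{k_0}U_s\leq\chi FU_s<0$. So an orbit that meets $\Oc$ stays there and converges to $J$, by LaSalle's principle. An orbit that never meets $\Oc$ must visit $\Nc'$ at arbitrarily late times, since otherwise it would eventually be an orbit of $F$. It therefore stays in $\Nc$ after its first visit. There $F_{k_0}L=\chi FL$ is nonnegative and vanishes only on $J$, and LaSalle's principle applies again.

\vskip 0.2cm
\noindent\textbf{Second step: a slow motion along the arc.}
Consider the boxes
$$
Q_\delta=\{a-\delta\leq L\leq a'+\delta,\ \ \rho\leq\delta^2\}.
$$
Since $\chi\geq0$ vanishes on $J$, we have $\chi\leq C\delta^2$ on $Q_\delta$. Fix a small $\delta_0>0$, and a cut-off function $\beta\geq0$ that equals $1$ on $Q_{\delta_0}$ and is supported in $\Nc'$. For $0<\delta_1<\delta_0/2$, choose a smooth $\chi_1$ with $0\leq\chi_1\leq\chi$, equal to $0$ on $Q_{\delta_1}$ and to $\chi$ outside $Q_{2\delta_1}$. Set
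$$
k'=\chi_1k+(1-\chi_1)\ell\ee+\eta\beta\,(s'-L)\ee,\qquad\eta>0 .
$$
As $\delta_1$ and $\eta$ tend to $0$, $k'$ tends uniformly to $k_0$. By compactness, for small $\delta_1$ and $\eta$, every orbit of $F_{k'}$ in $\Omega$ enters $Q_{\delta_0}$, and $|k'|<\eps$.

Let $\delta_1\leq\delta\leq\delta_0$. On the face $\rho=\delta^2$ of $Q_\delta$,
$$
F_{k'}\rho\leq-\delta^2+C\delta^3+C\eta\delta,
$$
where $C$ does not depend on $\delta,\delta_1,\eta$. This is negative if $\delta_0$ is small and $\eta$ is small compared with $\delta_1$. Moreover
$$
F_{k'}L=\chi_1FL+\eta(s'-L)f_1L
$$
is positive on the face $L=a-\delta$ and negative on the face $L=a'+\delta$. Thus all orbits enter $Q_{\delta_1}$ and stay there. In this box $k'=(\ell+\eta(s'-L))\ee$, so by (\ref{sink}) they converge to $p_{s'}$ if $\eta$ is small.

Finally, for $0\leq r<s'$, the vector $k'(p_r)=\chi_1k(p_r)+\eta\beta(s'-r)\ee$ is a positive multiple of $\ee$, because $\beta=1$ wherever $\chi_1=0$. So $k'$ is adapted to $s'$.
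\fin

\section{Shrinking the trapping domain}\label{shrinking}

A small trapping domain must contain the whole arc $P[0,s]$, so we need a continuous family of small trajectories from the points of this arc to $p_s$. The family must reduce to the constant trajectory at $p_s$. Hypothesis (H2) provides this last property.

\subsection{A family of small trajectories}

\begin{lemma}\label{homotopy}
Let $\eps>0$. For all small enough $s>0$ there are $T>0$ and a family of controls $u_\mu$ on $[0,T]$, $0\leq\mu\leq s+1$, continuous in the $L^1$ norm, such that $u_\mu$ steers $p_{\min(\mu,s)}$ to $p_s$ along an $\eps/2$-small trajectory, and $u_{s+1}=0$.
\end{lemma}

\demo
By (H2) there is a matrix $K$ such that $A+BK$ is hyperbolic. Consider the equation
$$
\dot y=f\big(y,K(y-p_s)+v(t)\big),\qquad t\in\R .
$$
If $s\geq0$ and $\|v\|_\infty$ are small, the usual contraction argument shows that it has exactly one solution $y_{s,v}$ that stays in a fixed small neighbourhood of $0$, and that $\|y_{s,v}-p_s\|_\infty\leq C\|v\|_\infty$. By uniqueness and Ascoli's theorem, $y_{s,v}$ varies continuously, uniformly on compact intervals, when $s$ varies and $v$ varies in $L^1_{loc}$. Applying this to translates of $v$, we see that $y_{s,v}(t)\to p_s$ as $|t|\to\infty$, uniformly for $v$ supported in a fixed compact interval.

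Let $\eta>0$ be small compared with $\eps$; the constants in $O(\eta)$ below do not depend on $\eta$. By Lemma \ref{regular}, a generic small polynomial control on $[0,1]$ gives an $\eta$-small trajectory from $0$ with controllable linearization. If this control is small enough, the trajectory can be continued by an $\eta$-small one that converges to $0$. Extending by $0$ for $t<0$, we get a trajectory $(x,u)$ on $\R$, and $x=y_{0,v}$ with $v=u-Kx$.

Let $v'$ be equal to $v$ on $[0,T_1]$ and to $0$ elsewhere. If $T_1$ is large and $s$ is small, $y_{s,v'}(1)$ is close to $x(1)$. By the implicit function theorem there are $\eta$-small trajectories on $[0,1]$ from $p_r$ to $y_{s,v'}(1)$, whose controls depend continuously on $r\in[0,s]$. Extend them by the constant $p_r$ for $t\leq0$ and by $y_{s,v'}$ for $t\geq1$. This gives a first family $\gamma_r$ of $O(\eta)$-small trajectories on $\R$.

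The last one, $\gamma_s$, equals $y_{s,v''}$ for some $v''=O(\eta)$ supported in $[0,T_1]$. The $O(\eta)$-small trajectories $y_{s,\tau v''}$, where $\tau$ decreases from $1$ to $0$, form a second family, which joins $\gamma_s$ to the constant trajectory $p_s$.

It remains to make the time interval finite. The linearization at $p_s$ is controllable. So any two points near $p_s$ are joined in time $1$ by a small control that depends continuously on them, and vanishes when both are $p_s$. For $T_2$ large, we use these controls after time $T_2$ to end both families at $p_s$, and before time $-T_2$ to start the second family at $p_s$.
\fin

From now on $\eps\leq\eps_0$, and $s$ is as in Lemma \ref{homotopy}. Let $k$ be a smooth feedback near $\overline{\Ba}_\eps$, adapted to $s$. We write $F=F_k$ and denote its flow by $\phi_t$. To a smooth map $\omega:[0,s]\times[0,\infty)\to\R^m$ we associate $\Gamma(r,t)$ and $u(r,t)$, defined by
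$$
\partial_t\Gamma=F(\Gamma)+B(\Gamma)\omega,\qquad\Gamma(r,0)=p_r,\qquad u=k(\Gamma)+\omega .
$$
We call $\omega$ \textit{admissible} if:
\begin{itemize}
\item it vanishes outside a rectangle $[0,\bar r)\times[0,\theta)$ with $\bar r<s$;
\item $u(r,0)$ is a positive multiple of $\ee$ for $0\leq r<s$;
\item each trajectory $(\Gamma,u)(r,\cdot)$ is $\eps$-small and converges to $p_s$.
\end{itemize}

\begin{lemma}\label{admissible}
There is an admissible $\omega$.
\end{lemma}

\demo
Let $x_\mu$ be the trajectory of $u_\mu$, and set $\omega_\mu=u_\mu-k(x_\mu)$, extended by $0$ after time $T$. Then $\omega_{s+1}=0$. Let $\mu(r)$ be continuous and nondecreasing, equal to $r$ on $[0,s-2\delta]$ and to $s+1$ on $[s-\delta,s]$. For small $\delta$, the solution of $\dot x=F(x)+B(x)\omega_{\mu(r)}$ from $p_r$ is uniformly close to $x_{\mu(r)}$ on $[0,T]$. Since $p_s$ is asymptotically stable, it then stays near $p_s$ and converges to it. It is $\eps$-small, with a uniform margin.

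Now mollify $\omega_{\mu(r)}(t)$ in $(r,t)$. Then, on a very short time interval, interpolate convexly to the initial value $(c(r)-1)k(p_r)$. Here $c$ is smooth, with values in $(0,1]$, equal to $1$ near $s$, and $c(r)|k(p_r)|<\eps/2$. These operations change the trajectories arbitrarily little. Up to an arbitrarily small error, they replace the total control by averages of vectors of norm at most $\eps/2$. The result is admissible.
\fin

\subsection{General position}

Fix an admissible $\omega_0$ and a rectangle as above, and let $R=[0,\bar r)\times(0,\theta)$. Let $\mathcal W$ be a small $C^\infty$ neighbourhood of $\omega_0$ in the space of smooth maps that equal $\omega_0$ outside $R$. It is a Baire space, and its elements are admissible. Points of $R$ are written $z=(r,t)$. A \textit{chord} from $x$ to $x'$ is a relation $\phi_\tau(x)=x'$ with $\tau>0$.

\begin{lemma}\label{position}
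For a residual set of $\omega\in\mathcal W$:
\begin{enumerate}
\item[(G1)] $\Gamma(r,t)\notin P$ for $0\leq r<\bar r$ and $0<t\leq\theta$;
\item[(G2)] $\Gamma$ is an injective immersion on $[0,\bar r)\times[0,\theta)$.
\end{enumerate}
If $\overline{\Ba}_\eps$ lies in the basin of attraction of $p_s$, we can also require that:
\begin{enumerate}
\item[(G3)] if $z\in R$, and $v$ is one of $\omega(z)$, $\partial_t\omega(z)$ and is nonzero, then $B(\Gamma(z))v$ is not in the image of $d\Gamma(z)$;
\item[(G4)] there is no chord from $P[0,\bar r]$ to $\Gamma(R)$, nor from $\Gamma(R)$ to $P[0,\bar r]$;
\item[(G5)] if there is a chord from $\Gamma(R)$ to $\Gamma(z_2)$, where $z_2\in R$, and if $z_3\in R$ has the same coordinate $r$ as $z_2$, then $(\omega,\partial_t\omega)(z_3)\neq0$ and there is no chord from $\Gamma(z_3)$ to $\Gamma(R)$.
\end{enumerate}
\end{lemma}

\demo
We use the following form of Thom's argument. Consider $M$ smooth equations $\Psi(\omega,\zeta)=0$, where $\zeta$ ranges over a manifold, possibly with corners, of dimension less than $M$. Suppose that, for a dense set of $\omega$, the derivative $\partial_\omega\Psi$ is onto at every solution $\zeta$. Then there is no solution for a residual set of $\omega$. Indeed, having no solution in a given compact set is an open condition. For density, start from an $\omega$ in the dense set, and choose a finite-dimensional space $E$ of variations on which $\partial_\omega\Psi$ is onto at all solutions in the compact set. The nearby solutions form a manifold of dimension less than $\dim E$, whose projection to $E$ has measure zero.

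Apply this first to the set $\mathcal B$ of Lemma \ref{regular}, for the system with drift $F$ and control $\omega$. Since $\dim R=2$, generically the $q$-jet of $\omega$ in $t$ avoids $\mathcal B$ on $R$. Call such an $\omega$ \textit{regular}. The linearization along each $\Gamma(r,\cdot)$, $r<\bar r$, is then controllable on every subinterval of $(0,\theta)$.

At a regular $\omega$, the values of
\begin{equation}\label{free}
(\omega,\ \partial_t\omega,\ \Gamma,\ \partial_r\Gamma)
\end{equation}
at finitely many distinct points $z_i=(r_i,t_i)$ of $R$ have arbitrary and independent first-order variations. To see this, first prescribe the variations of $\omega$ and $\partial_t\omega$. Then treat the points with the same $r_i$ by increasing $t_i$. Variations $\beta(r)\nu(t)$, with $\beta=1$ near $r_i$ and $\nu$ supported just before $t_i$, adjust $\Gamma(z_i)$. Variations $(r-r_i)\beta(r)\nu(t)$ then adjust $\partial_r\Gamma(z_i)$. In the same way, $\Gamma(r,\theta)$ has arbitrary variations for $r<\bar r$.

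We exclude the following systems of equations, in which $v$ stands for $\omega$ or $\partial_t\omega$, and $c,c'$ are real.
\begin{center}
\begin{tabular}{clcc}
 & system & unknowns & equations\\ \hline
(a) & $\Gamma(z)=p_r$ (also with $t=\theta$) & $3$ & $N$\\
(b) & $\Gamma(z_1)=\Gamma(z_2)$, $z_1\neq z_2$ & $4$ & $N$\\
(c) & $F(\Gamma)+B(\Gamma)(\omega+cv)=0$ & $3$ & $N$\\
(d) & $\partial_r\Gamma=c\,\partial_t\Gamma+c'B(\Gamma)v$ & $4$ & $N$\\
(e) & $\phi_\tau(p_r)=\Gamma(z)$, or $\phi_\tau(\Gamma(z))=p_r$ & $4$ & $N$\\
(f) & $\phi_\tau(\Gamma(z_1))=\Gamma(z_2)$, $r_1=r_2$ & $4$ & $N$\\
(g) & $\phi_\tau(\Gamma(z_1))=\Gamma(z_2)$, $r_2=r_3$, $(\omega,\partial_t\omega)(z_3)=0$ & $6$ & $N+2m$\\
(h) & $\phi_\tau(\Gamma(z_1))=\Gamma(z_2)$, $r_2=r_3$, $\phi_{\tau'}(\Gamma(z_3))=\Gamma(z_4)$ & $9$ & $2N$
\end{tabular}
\end{center}
In (c) we omit the case $v=\omega$, $c=-1$. In (f), (g) and (h) the two ends of each chord are distinct, and in (h) we require $\{z_1,z_2\}\neq\{z_3,z_4\}$. Since $N\geq5$, there are always more equations than unknowns. The derivative with respect to $\omega$ is onto by (\ref{free}); here we use that $\phi_\tau$ is a local diffeomorphism and, in (c), that $f$ is a submersion at its zeros.

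The exclusion of (a) is (G1). Together with (b), (c) and (d) it gives (G2), because on the edge $t=0$ the vectors $\partial_r\Gamma=e_1$ and $\partial_t\Gamma$ are independent by Lemma \ref{normal}.

Under the additional assumption, $F$ has no zero and no periodic orbit through $\Gamma(R)$, since $p_s\notin\Gamma(R)$. So the omitted case of (c) cannot occur, and the ends of a chord are always distinct. If $B(\Gamma)v=\alpha\,\partial_r\Gamma+\alpha'\partial_t\Gamma$, then $\alpha=0$ by (d), $\alpha'=0$ by (c), and so $v=0$. This is (G3). The exclusion of (e) is (G4). Finally (G5) follows from (g) and (h), because the case $\{z_1,z_2\}=\{z_3,z_4\}$ gives either a periodic orbit or a solution of (f).
\fin

\subsection{Proof of Proposition \ref{shrink}}

In case (ii), $k$ is the given feedback. In case (i), we take $k=(\ell+\eta(s-L))\ee$ near $p_s$, with $\eta$ small as in (\ref{sink}), and extend it to any smooth feedback adapted to $s$.

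\vskip 0.2cm
\noindent\textbf{The surface.}
By Lemmas \ref{admissible} and \ref{position} there is an admissible $\omega$ satisfying (G1). Then $\Gamma\neq p_s$ on the closed rectangle $[0,\bar r]\times[0,\theta]$, since $\Gamma(\bar r,\cdot)$ is a nonconstant orbit of $F$. Choose a core $\Oc\subset\Ba_\eps$, on which $|k|<\eps$, and which does not meet the image of this rectangle. Then $\omega=0$ wherever $\Gamma\in\Oc$. After enlarging $\bar r<s$ and $\theta$, we have:
\begin{equation}\label{entry}
\begin{array}{l}
\partial_t(U_s\circ\Gamma)<0\ \mbox{ wherever }\Gamma\in\partial\Oc,\\[2pt]
\Gamma(r,t)\in\inte\Oc\ \mbox{ if }r\geq\bar r\mbox{ or }t\geq\theta .
\end{array}
\end{equation}
These properties survive small perturbations. We apply Lemma \ref{position} again, with the larger rectangle. We can thus assume (\ref{entry}), (G1) and (G2), and in case (ii) also (G3)--(G5).

The set $\Lambda$ of the points $(r,t)$ with $\Gamma(r,t)\notin\inte\Oc$ is a compact subset of $[0,\bar r)\times[0,\theta)$. Choose a compact rectangle $R'\subset[0,\bar r)\times[0,\theta)$ that is a neighbourhood of $\Lambda$ in this set. By (G2), $\Gamma$ embeds $R'$, so there is a smooth feedback $\kappa$ with $\kappa\circ\Gamma=u$ on $R'$. Set
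$$
W=\Gamma(\Lambda),\qquad W^+=\Gamma(\Lambda\cap\{t>0\}).
$$
Let $\beta_j$ be smooth functions with values in $[0,1]$, equal to $1$ near $W$ and supported within distance $1/j$ of $W$. We will take for $k'$ the feedback
$$
k^j=\beta_j\kappa+(1-\beta_j)k
$$
with $j$ large.

\vskip 0.2cm
\noindent\textbf{The small stage.}
For large $j$, the support of $\beta_j$ lies in $\Ba_\eps$, and $|\kappa|<\eps$ on it. It meets $\Oc$ only near $W\cap\partial\Oc$, where $F_\kappa U_s<0$ by (\ref{entry}). So $\Oc$ is still a core. By (G1), the support meets $P$ only at points $p_r$ with $(r,0)\in R'$, and there $\kappa(p_r)=u(r,0)$. So $k^j$ is adapted to $s$.

The orbits of $F_{k^j}$ that start on $P[0,s]$ follow $\Gamma$ until they enter $\Oc$. By (G1) they satisfy (S3). The compact set $W\cup\Oc\subset\Ba_\eps$ contains $P[0,s]$, is forward invariant and lies in the basin of $p_s$, and $|k^j|<\eps$ on it. Lemma \ref{trap} gives a domain $\Omega'$ such that $(s,k^j,\Omega')$ is a stage of size $\eps$. This proves (i).

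In case (ii) we also have $k^j=k$ near $\partial\Omega$, and $|k^j|<\eps_*$ on $\Omega$. It remains to prove that, for large $j$, every orbit of $F_{k^j}$ in $\Omega$ enters $\Oc$.

\vskip 0.2cm
\noindent\textbf{A limit curve.}
Suppose that this fails for infinitely many $j$. Take orbits that avoid $\Oc$, and pass to a locally uniform limit, together with a weak-$*$ limit of the values of $\beta_j$ along them. We obtain a Lipschitz curve $x:[0,\infty)\to\Omega\setminus\inte\Oc$ such that
$$
\dot x=(1-\beta(t))F(x)+\beta(t)F_\kappa(x),\qquad0\leq\beta\leq1,
$$
where $\beta(t)=0$ for almost every $t$ with $x(t)\notin W$.

At almost every time at which a Lipschitz curve lies in a submanifold, its velocity is tangent to it. On $W\setminus W^+\subset P$, the velocity is a positive multiple of $b_r$, which is not tangent to $P$. So the set of times spent there has measure zero. On $W^+$ the velocity is $F_\kappa-(1-\beta)B\omega$, and $F_\kappa=\partial_t\Gamma$. By (G3) it can be tangent to the surface only if it equals $F_\kappa$. We deduce three facts.
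\begin{itemize}
\item As long as the curve stays in $W$, it follows one of the trajectories $\Gamma(r,\cdot)$. It can do so only for a bounded time.
\item The curve meets $W^+$. Otherwise it would be an orbit of $F$, and would enter $\inte\Oc$.
\item For the same reason it cannot leave $W$ forever. So each maximal interval of time that it spends outside $W$, after its first visit, is bounded and gives a chord from $W$ to $W$. We call these intervals \textit{gaps}.
\end{itemize}

Start at a time when $x\in W^+$, and follow the curve as long as it stays in $W$. At the end of this motion it is still in $W^+$. Either a gap begins at that time, or gaps accumulate at it from the right. Since $W^+$ is open in $W$, in both cases some gap begins in $W^+$. By (G4) it ends at a point $\Gamma(z_2)\in W^+$.

From the end of this gap, follow the curve again as long as it stays in $W$. This motion ends at some time $t_*$, at a point $x_*=\Gamma(z_3)\in W^+$, where $z_3$ has the same coordinate $r$ as $z_2$. By (G4) and (G5), no gap begins at $t_*$. Therefore infinitely many gaps accumulate at $t_*$.

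\vskip 0.2cm
\noindent\textbf{Gaps cannot accumulate at $t_*$.}
By (G5) one of the vectors $\omega(z_3)$, $\partial_t\omega(z_3)$ is nonzero. Let $v$ be the first one that is. By (G3), $B(x_*)v$ is not tangent to the surface. Using a flow box of $F_\kappa$ at $x_*$, choose a function $\psi$ near $x_*$ such that
$$
F_\kappa\psi=0,\qquad\psi=0\mbox{ on }\Gamma(R'),\qquad d\psi(x_*)B(x_*)v\neq0 .
$$
Set $h=F\psi$. By Rolle's theorem, every gap close to $t_*$ contains a zero of $h(x(t))$. On the surface we have $h=-d\psi\,B\omega$.

If $\omega(z_3)\neq0$, then $h(x_*)\neq0$, and there are no such zeros. If $\omega(z_3)=0$, then $F(x_*)=F_\kappa(x_*)$, and
$$
F_\kappa h(x_*)=-d\psi(x_*)B(x_*)\,\partial_t\omega(z_3)\neq0 .
$$
So $h(x(t))$ is strictly monotone near $t_*$, and has at most one zero there. In both cases we have a contradiction. This completes the proofs of Proposition \ref{shrink} and Theorem \ref{main}.
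\fin

\section{Generic systems and linear systems on $\Hn$}\label{applications}

\subsection{Generic systems}

At an equilibrium $(\bar x,\bar u)$, stabilizability and local asymptotic controllability are defined by translating $(\bar x,\bar u)$ to $(0,0)$.

\begin{theorem}\label{generic}
Let $N\geq5$ and $1\leq m<N$. There is a residual set of systems $(f_0,\dots,f_m)\in C^\infty(\R^N,\R^N)^{m+1}$ such that every locally asymptotically controllable equilibrium of any of them is stabilizable, by a continuous static feedback that is smooth outside the equilibrium.
\end{theorem}

\demo
The pairs $(A,B)$ whose controllable subspace has dimension $N-j$ form a semialgebraic set of codimension $jm$. Indeed, the choice of the subspace involves $j(N-j)$ parameters, its invariance imposes $j(N-j)$ equations, and the condition that it contains the columns of $B$ imposes $jm$ more. So the set $\mathcal U$ of uncontrollable pairs has codimension $m$. Outside a closed semialgebraic set $\mathcal U'$ of larger codimension, $\mathcal U$ is a manifold of codimension $m$ on which $B$ is injective, the controllable subspace has dimension $N-1$, and the uncontrollable eigenvalue, which is real, is nonzero.

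We apply Thom's transversality theorem to the map that sends $(x,u)\in\R^{N+m}$ to $u$ and the $2$-jets of the $f_j$ at $x$. The usual proof applies, by adding polynomials of degree $2$ to the $f_j$. For a residual set of systems we obtain the following.
\begin{itemize}
\item The map $(x,u)\mapsto(f(x,u),A(x,u),B(x))$ avoids $\{0\}\times\mathcal U'$, whose codimension exceeds $N+m$.
\item It is transverse to $\{0\}\times(\mathcal U\setminus\mathcal U')$.
\item At the points that it sends to this manifold, the bracket $[f_1,[f_1,f(\cdot,u)]]$ is not in the controllable subspace. Indeed, as $f_1\neq0$ there, the contrary is one more independent equation, on the second derivatives of $f_0$.
\end{itemize}

An equilibrium with controllable linearization is stabilized by a linear feedback. At any other equilibrium (H0), (H1) and (H2) hold. By transversality, the distance from $(A(x,u),B(x))$ to $\mathcal U$ is, on $\Ec$, locally at least a constant times the distance to this equilibrium. \L ojasiewicz's inequality gives (H3), and Theorem \ref{main} applies.
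\fin

The uncontrollable equilibria in this proof are transverse intersections, so they persist under perturbation. When their uncontrollable eigenvalue is positive, no $C^1$ feedback stabilizes them.

\subsection{Linear systems on generalized Heisenberg groups}

We follow the setting of \cite{DJ2}. A linear system on $\Hn$ is
$$
\dot g=\X(g)+\sum_{j=1}^mu_jB_j(g),
$$
where the flow of $\X$ consists of automorphisms, and the $B_j$ are linearly independent right-invariant vector fields. Let $D$ be the derivation associated with $\X$. It acts on the center $\R Z$ by $DZ=dZ$. The matrix $M$ that it induces on the quotient $\R^{2n}$ satisfies
\begin{equation}\label{conformal}
\sigma(My,y')+\sigma(y,My')=d\,\sigma(y,y'),
\end{equation}
where $\sigma$ is the symplectic form given by the bracket.

Assume that $D$ is invertible. By (\ref{conformal}), $d$ is not an eigenvalue of $M$, so the center has a unique $D$-invariant complement. In the corresponding exponential coordinates the system reads
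\begin{equation}\label{coordinates}
\dot y=My+Cu,\qquad\dot z=dz+\gamma u+\tfrac12\sigma(Cu,y),
\end{equation}
where $\gamma$ is a row. The rank condition implies that $(M,C)$ is controllable. The linearization at the identity is then controllable if and only if $\gamma\neq0$. Otherwise its only uncontrollable eigenvalue is $d$.

\begin{theorem}\label{heis}
Consider a linear system on $\Hn$, $n\geq2$, that satisfies the rank condition. Assume that $D$ is invertible and that $[B_i,D^{-1}B_j]\neq0$ for some $i,j$. The system is stabilizable at the identity if and only if one of the following conditions holds:
\begin{enumerate}
\item[(i)] $d<0$;
\item[(ii)] the linearization at the identity is controllable;
\item[(iii)] the system is controllable on $\Hn$.
\end{enumerate}
\end{theorem}

\demo
In cases (i) and (ii) a linear feedback is locally stabilizing. So we assume that $d>0$ and $\gamma=0$. Conditions (H0), (H1) and (H2) hold, and $N=2n+1\geq5$.

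The equilibrium with control $u_0$ has $y_0=-M^{-1}Cu_0$. Let $(\delta y,\delta z,\delta u)$ be the variables of its linearization. By (\ref{conformal}), the variable $w=\delta z+\frac12\sigma(\delta y,y_0)$ satisfies
$$
\dot w=dw+\sigma(C\,\delta u,y_0).
$$
So this linearization is controllable as soon as $\sigma(C\,\cdot,M^{-1}Cu_0)\neq0$. By the bracket assumption, this holds for some arbitrarily small $u_0$, and (H3) follows. By Theorem \ref{main}, it remains to show that local asymptotic controllability is equivalent to (iii).

Call \textit{loop} a control on an interval $[0,T]$ that steers $y$ from $0$ to $0$. It gives
$$
z(T)=e^{dT}\big(z(0)+I(u)\big),\qquad I(u)=\frac12\int_0^Te^{-dt}\sigma(Cu,y)\,dt,
$$
and $I$ is quadratic. We show that each of the two properties holds if and only if $I$ takes both signs on loops.

Assume that it does, and fix two loops of opposite signs, on the same interval. From $(y_0,z_0)$, a control linear in $y_0$ brings $y$ to $0$ in time $1$. A multiple of one of the two loops then brings $z$ to any prescribed value, and a last control brings $y$ to any prescribed value. This gives (iii). If the target is the origin, all the controls are $O(|y_0|+|z_0|^{1/2})$, which gives local asymptotic controllability.

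Conversely, under either property, there is a trajectory from $(0,z_0)$ that converges to the origin, for small $z_0\neq0$ of each sign. Stop it at a late time and bring $y$ to $0$ in time $1$ by a small control. We obtain a loop with $|z(T)|<|z_0|$, so that $I(u)$ has the sign of $-z_0$.
\fin

The bracket assumption holds whenever the system has a decoupled cell in the sense of \cite[Section 5]{DJ2}. Indeed, if the $j$-th cell is decoupled, $B_j$ and $D^{-1}B_j$ span it modulo the center, by the rank condition. So the controllable decoupled systems found in \cite{DJ2} are stabilizable when $n\geq2$ and $D$ is invertible.

When $\gamma=0$, system (\ref{coordinates}) is invariant under $(y,z,u)\mapsto(\lambda y,\lambda^2z,\lambda u)$, $\lambda>0$. It is natural to look for a feedback with the same symmetry, but for one input this usually fails. The argument is that of Sepulchre and Aeyels \cite{SA}.

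\begin{proposition}\label{nohom}
Assume that $m=1$, $d>0$, $\gamma=0$, and that $H=M-\frac d2I$ is invertible. Then no continuous feedback with $k(\lambda y,\lambda^2z)=\lambda k(y,z)$ for all $\lambda>0$ stabilizes (\ref{coordinates}).
\end{proposition}

\demo
Suppose that $k$ does, and let $E=(y,2z)$. For $\mu\geq0$, a nonzero point where $F_k=\mu E$ would give solutions $(e^{\mu t}y,e^{2\mu t}z)$ that start arbitrarily near $0$ and do not converge to it. So $F_k-\frac d2E$ has the same nonzero index as $F_k$, and its image contains a neighbourhood of $0$. But
$$
F_k-\tfrac d2E=\big(Hy+Ck,\ \tfrac12\sigma(Ck,y)\big).
$$
Where the first component vanishes, the second is $-\frac12\sigma(C,H^{-1}C)k^2$, which cannot take both signs.
\fin

\noindent\textbf{An example in $\Hh^2$.} Consider
$$
\left\{\begin{array}{ll}
\dot y_1=y_1-y_2+u,\qquad&\dot y_3=y_3-2y_4+u,\\
\dot y_2=y_1+y_2,&\dot y_4=2y_3+y_4,\\
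\dot z=2z+\frac12u(y_2+y_4).&
\end{array}\right.
$$
Here $d=2$, $\gamma=0$, the pair $(M,C)$ is controllable, and $\sigma(C,M^{-1}C)=-9/10$. For a smooth function $h$ with compact support in $(0,\infty)$, the control $u=e^t(\partial_t^2+1)(\partial_t^2+4)h$ is a loop, with $y_2+y_4=3e^t(\partial_t^2+2)h$. By Plancherel's formula,
$$
I(u)=\frac32\int_\R(1-\xi^2)(2-\xi^2)(4-\xi^2)\,|\hat h(\xi)|^2\,d\xi,
$$
which takes both signs. So this system is controllable, and a continuous static feedback stabilizes it. No such feedback is $C^1$, and by Proposition \ref{nohom} none has the above symmetry.

\section{Conclusion}

In dimension at least five, and under (H0)--(H3), local asymptotic controllability is all that continuous static stabilization requires. For generic systems there is thus no need for time dependence, discontinuities or additional states, even at the equilibria where smooth feedback fails. On Heisenberg groups, a drift with invertible derivation removes the obstruction exhibited by Brockett's integrator, and under the bracket assumption of Theorem \ref{heis} controllability implies stabilizability for $n\geq2$.

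Several questions remain open. The dimension is used only in Lemma \ref{position}, and we do not know whether Theorem \ref{main} holds for $N=3$ or $4$; this includes the group $\Hh^1$. We do not know whether (H3), and with it the bracket assumption of Theorem \ref{heis}, can be removed. Finally, our construction is local, and gives neither a modulus of continuity of the feedback at the origin nor a rate of convergence.

\end{document}
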